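# Realization and rigidity theorems for fixed point sets of resolvent schemes without common zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_r$ be a product of resolvents followed by an average of resolvents, all with step size $r$, formed from at least two m-accretive mappings in a real Hilbert space. If the mappings have a common zero, the fixed point set of $T_r$ does not depend on $r$. We determine how it can depend on $r$ in general. In separable spaces, over a compact interval of step sizes and up to one additional coordinate, the possible families are exactly the solution sets of countable, finitely solvable systems of linear inequalities with fixed normals and continuous right-hand sides. In every dimension at least two, the sets of step sizes for which $T_r$ has a fixed point are exactly the $F_\sigma$ subsets of $(0,\infty)$. For example, the alternating proximal method for two smooth convex functions on the plane can converge precisely when the step size is rational. In infinite dimension, convex quadratic functions suffice. On the line, and for real-analytic mappings in finite dimension, a fixed point exists either for all step sizes or for none.

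**MSC:** 47H05; 47H09; 47J25

**Keywords:** accretive mapping; resolvent; fixed point set; step size; iterative scheme

## 1 Introduction and preliminaries

Throughout, $H$ is a real Hilbert space. The fixed point set of a mapping $T$ is written $F(T)$, and $P_C$ is the metric projection onto a nonempty closed convex set $C$. An $F_\sigma$ set is a countable union of closed sets.

A possibly set-valued mapping $A$ in $H$ is *accretive* if $\langle u-u',v-v'\rangle\ge0$ whenever $v\in Au$ and $v'\in Au'$. It is *strictly accretive* if the inequality is strict for $u\ne u'$. An accretive mapping is *m-accretive* if the range $R(I+rA)$ equals $H$ for all $r>0$. By Minty's theorem, this means that $A$ has no proper accretive extension. The resolvent $J_r^A=(I+rA)^{-1}$ is then single-valued and firmly nonexpansive [2].

By a *smooth gradient* we mean a Lipschitz mapping on $H$ that is the gradient of a convex $C^\infty$ function. Smooth gradients are m-accretive.

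The proximal method $x_{n+1}=J_{r_n}^Ax_n$ [3] extends to several mappings by composing or averaging their resolvents. Given m-accretive mappings $A_1,\dots,A_m,B_1,\dots,B_l$ and positive weights $a_0,\dots,a_l$ with sum $1$, put

$$S_r=J_r^{A_m}\cdots J_r^{A_1},\qquad W_r=a_0I+\sum_{j=1}^l a_jJ_r^{B_j},\qquad T_r=W_rS_r. \tag{1.1}$$

We allow $m=0$ or $l=0$, in which case the corresponding factor is $I$. Wei and Tan [1] combined both constructions with a contraction $f$, which we take to be defined on all of $H$:

$$\begin{cases}y_n=\beta_nf(x_n)+(1-\beta_n)S_{r_n}x_n,\\ u_n=\vartheta_nf(y_n)+(1-\vartheta_n)W_{r_n}y_n,\\ x_{n+1}=\alpha_nf(u_n)+(1-\alpha_n)u_n.\end{cases}\tag{A}$$

They assume that the set $D$ of common zeros is nonempty. Their strong convergence theorem rests on the resulting identity [1, Lemma 2.3]

$$F(T_r)=D\quad\text{for every }r>0. \tag{1.2}$$

We ask what remains of (1.2) without this assumption. **Which families of sets $\{F(T_r)\}$ can occur, and which sets**

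$$\Sigma=\{r>0:F(T_r)\neq\emptyset\}\,?$$

When the coefficients in (A) tend to zero, $\Sigma$ is the set of constant step sizes for which the iterates stay bounded (Theorem 2.3).

For a fixed step size, Bauschke, Combettes and Reich [4] described the fixed points of a product of two resolvents by duality. Wang and Bauschke [5] related them to those of an average. The range formulas of Bauschke and Moursi [6] give

$$\overline{R(I-T_r)}=r\,\overline{\mathcal R},\qquad \mathcal R:=\sum_{i=1}^mR(A_i)+\sum_{j=1}^la_jR(B_j). \tag{1.3}$$

Hence the existence of *approximate* fixed points does not depend on $r$.

For exact fixed points, the closest work we know concerns under-relaxed projections, which are the resolvents of the mappings $I-P_C$. Following De Pierro [7], Baillon, Combettes and Cominetti [8] gave three planar convex sets for which a fixed point exists only on one side of a threshold parameter. Cominetti, Roshchina and Williamson [9] gave three compact convex sets in $\mathbb R^3$ whose cycles oscillate as the parameter tends to zero. In their example a planar cycle selects the height in a further coordinate, and our constructions use the same idea. To our knowledge, neither question above has been answered before.

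Our answer uses the following notion.

**Definition 1.1** Let $Y$ be a real Hilbert space and $\Lambda\subset(0,\infty)$ an interval. A family $\{G_r\}_{r\in\Lambda}$ of possibly empty subsets of $Y$ is *admissible* if there are vectors $\nu_k\in Y$ and continuous functions $b_k:\Lambda\to\mathbb R$ such that

$$G_r=\{y\in Y:\langle\nu_k,y\rangle\le b_k(r)\text{ for all }k\ge1\},\tag{1.4}$$

and the system is *finitely solvable* for every $r\in\Lambda$, that is, any finitely many of its inequalities have a common solution.

For $m+l\ge2$ and any fixed weights, we prove two main results.

- In separable spaces and over compact intervals, the families $\{F(T_r)\}$ are, up to one additional coordinate, exactly the admissible families (Theorem 2.1).
- If $\dim H\ge2$, the sets $\Sigma$ are exactly the $F_\sigma$ subsets of $(0,\infty)$. Smooth gradients realize all of them, and so do affine mappings if $\dim H=\infty$. In dimension one, and for real-analytic mappings in finite dimension, $\Sigma$ is empty or equal to $(0,\infty)$ (Theorem 2.2).

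We also realize every $F_\sigma$ set by under-relaxed projections onto three sets in $\mathbb R^3$ (Theorem 2.4). For $m$ mappings on $\mathbb R^{m+1}$, we prescribe $\Sigma$ independently for each cyclic order of the factors of $S_r$ (Theorem 2.5).

Two standard facts will be needed.

**Lemma 1.1** *Every lower semicontinuous function $\phi:\mathbb R^e\to[0,\infty]$ is the supremum of a sequence of nonnegative $C^\infty$ functions with compact support. Every $F_\sigma$ subset of $\mathbb R^e$ equals $\{\phi<\infty\}$ for some such $\phi$.*

*Proof* For each rational ball $B$ and rational $c\ge0$ with $\phi\ge c$ on $B$, take a smooth function between $0$ and $c1_B$ that equals $c$ on the concentric ball of half the radius. These functions have supremum $\phi$. If $E$ is the increasing union of closed sets $E_k$, take $\phi(\xi)=\inf\{k:\xi\in E_k\}$. □

**Lemma 1.2** ([2, 10]) *The mapping $T_r$ is averaged. Consequently, if $F(T_r)\ne\emptyset$ and $\sum_n\|x_{n+1}-T_rx_n\|<\infty$, then $\{x_n\}$ converges weakly to a point of $F(T_r)$.*

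## 2 Realization and rigidity theorems

Put $N=m+l$ and $A_{m+j}=B_j$. Let $\omega_i=1$ for $i\le m$ and $\omega_{m+j}=a_j$. We give $H^N$ the inner product $\langle u,v\rangle_\omega=\sum_i\omega_i\langle u_i,v_i\rangle$, write $\bar x=(x,\dots,x)$, and define

$$\Gamma=\{(u,v)\in H^N\times H^N:v_i\in A_iu_i\text{ for all }i\},$$

$$\sigma(v)=\sum_{i=1}^N\omega_iv_i,\qquad (Lv)_i=v_i+\sum_{k\le\min\{i-1,m\}}v_k.$$

Thus $\mathcal R=\{\sigma(v):(u,v)\in\Gamma\}$.

For $x\in H$ and $r>0$, there is exactly one $U\in H^N$ with $(\bar x-rLU,U)\in\Gamma$. Indeed, this condition says that the components of $\bar x-rLU$ are the outputs of the $N$ resolvents in the evaluation of $T_rx$. Moreover,

$$T_rx=x-r\sigma(U).\tag{2.1}$$

The first lemma describes $F(T_r)$ by inequalities whose normals do not involve $r$. Part (a) uses Minty's method of testing against the graph. The regularization in (b) is that of Brezis and Haraux [11].

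**Lemma 2.1** *For $z\in H$ and $(u,v)\in\Gamma$, put*

$$\nu=\sigma(v),\qquad b(r)=\langle z,\nu\rangle-\frac r2\|\nu\|^2+\frac1{2r}\|\bar z-u-rLv\|_\omega^2.\tag{2.2}$$

(a) *A point $x$ belongs to $F(T_r)$ if and only if $\langle\nu,x\rangle\le b(r)$ for all such $z,u,v$.*

(b) *For $\varepsilon>0$, let $x_\varepsilon$ be the fixed point of the contraction $(1+r\varepsilon)^{-1}T_r$. Then $-\varepsilon x_\varepsilon\in\mathcal R$, and for all such $z,u,v$,*

$$\langle\nu,x_\varepsilon\rangle\le b(r)+\frac\varepsilon4\|z-r\nu\|^2.$$

*Proof* For $V\in H^N$, let $X=\sum_{i\le m}V_i$ and $Z=\sum_{j\ge1}a_jV_{m+j}$. Since $\|Z\|^2\le\sum_{j\ge1}a_j\|V_{m+j}\|^2$,

$$\begin{aligned}\langle LV,V\rangle_\omega&=\frac12\|X\|^2+\frac12\sum_{i\le m}\|V_i\|^2+\langle X,Z\rangle+\sum_{j\ge1}a_j\|V_{m+j}\|^2\\&\ge\frac12\|\sigma(V)\|^2+\frac12\|V\|_\omega^2.\end{aligned}\tag{2.3}$$

Let $x\in H$ and let $U$ be as in (2.1). Put $w=\sigma(U)$, $V=U-v$ and $e=\bar z-u-rLv$. Accretivity and (2.3) give

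$$\begin{aligned}0&\le\langle\bar x-rLU-u,V\rangle_\omega\\&=\langle x-z,w-\nu\rangle-r\langle LV,V\rangle_\omega+\langle e,V\rangle_\omega\\&\le\langle x-z,w-\nu\rangle-\frac r2\|w-\nu\|^2+\frac1{2r}\|e\|_\omega^2.\end{aligned}$$

Expanding and dropping the term $-\frac r2\|w\|^2$, we obtain

$$\langle\nu,x\rangle\le b(r)+\langle x-z+r\nu,w\rangle.\tag{2.4}$$

If $x\in F(T_r)$, then $w=0$, so $\langle\nu,x\rangle\le b(r)$. Conversely, suppose that $x$ satisfies all the inequalities. The choice $z=x$, $(u,v)=(\bar x-rLU,U)$ gives $0\le-\frac r2\|w\|^2$, so $T_rx=x$. This proves (a).

For $x=x_\varepsilon$ we have $w=-\varepsilon x_\varepsilon$. The last term of (2.4) then equals $\varepsilon(\langle z-r\nu,x_\varepsilon\rangle-\|x_\varepsilon\|^2)$, which is at most $\frac\varepsilon4\|z-r\nu\|^2$. This proves (b). □

The next lemma reduces our constructions to two mappings. It is a version of the correspondence in [5].

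**Lemma 2.2** *Let $N\ge2$. There is $\mu\in(0,1]$, depending only on $m$, $l$ and the weights, with the following property. Given single-valued m-accretive mappings $P,Q:H\to H$, we can take two of $A_1,\dots,A_N$ to be positive multiples of $P$ and $Q$, and the others to be zero, so that for every $r>0$,*

$$F(T_r)=\{(1-\mu)p+\mu q:\ q-p=rPp=-rQq\}.\tag{2.5}$$

*Proof* In each case, let $p$ and $q$ be the outputs of the two nontrivial resolvents in the evaluation of $T_rx$.

If $l=0$, take $A_1=P$, $A_2=Q$ and $\mu=1$. If $m,l\ge1$, take $A_1=a_1P$, $B_1=Q$ and $\mu=a_1$. In both cases,

$$x=p+r\mu Pp,\qquad p=q+rQq,\qquad T_rx=(1-\mu)p+\mu q,$$

which gives (2.5).

If $m=0$, take $\mu=a_2/(a_1+a_2)$, $B_1=\mu P$ and $B_2=(1-\mu)Q$. Then $x=p+r\mu Pp=q+r(1-\mu)Qq$, and $T_rx=x$ means $x=(1-\mu)p+\mu q$. Again (2.5) follows. □

**Lemma 2.3** *Let $Y$ be a real Hilbert space and $\nu_k\in Y$. Let each $\tau_k\in C^\infty(\mathbb R^e)$ be constant outside a compact set. Suppose that the system*

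$$\langle\nu_k,y\rangle\le\tau_k(\xi),\qquad k\ge1,\tag{2.6}$$

*is finitely solvable for every $\xi\in\mathbb R^e$. Then there is a $C^\infty$ function $g:\mathbb R^e\times Y\to[0,\infty)$ with Lipschitz gradient such that $\frac12\|\xi\|^2+g(\xi,y)$ is convex, $\inf_yg(\xi,y)=0$ for every $\xi$, and*

$$\nabla_yg(\xi,y)=0\iff g(\xi,y)=0\iff\nabla g(\xi,y)=0\iff(2.6)\text{ holds}.\tag{2.7}$$

*Proof* Put $h(s)=\int_0^s\exp(-1/t)\,dt$ for $s>0$ and $h(s)=0$ for $s\le0$. This function is smooth and convex, $0\le h'\le1$, and all its higher derivatives are bounded. Set

$$g_k(\xi,y)=h(\langle\nu_k,y\rangle-\tau_k(\xi)).$$

Every derivative of $g_k$ of positive order is bounded. Its second derivative in a direction $(\xi',y')$ is at least $-\|D^2\tau_k\|_\infty\|\xi'\|^2$.

Let $y_n(\xi)$ be the solution of least norm of the first $n$ inequalities. It is also the solution of least norm of the equations active at it. Hence it is obtained from $(\tau_1(\xi),\dots,\tau_n(\xi))$ by one of finitely many linear maps. Since each $\tau_k$ is bounded, there are constants $K_1\le K_2\le\cdots$ with $\|y_n(\xi)\|\le K_n$ for all $\xi$.

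Choose $\varepsilon_k>0$ so small that each of the numbers

$$\varepsilon_k\|D^2\tau_k\|_\infty,\qquad\varepsilon_k\max_{1\le j\le k+1}\|D^jg_k\|_\infty,\qquad\varepsilon_k\sup_{\xi,\ \|y\|\le K_k}g_k(\xi,y)$$

is at most $2^{-k}$, and put $g=\sum_k\varepsilon_kg_k$. Then $g$ is smooth, its second derivative is bounded, and $\frac12\|\xi\|^2+g$ is convex. Also $g(\xi,y_n(\xi))\le\sum_{k>n}2^{-k}$, so $\inf_yg(\xi,y)=0$.

Since $g(\xi,\cdot)$ is convex, $\nabla_yg=0$ implies $g=0$. Since $g\ge0$, the equality $g=0$ implies $\nabla g=0$. Finally, $g$ vanishes exactly where every $g_k$ does. This proves (2.7). □

For a lower semicontinuous $\phi:\mathbb R^e\to[0,\infty]$, write $\phi=\sup_k\phi_k$ as in Lemma 1.1. The system $-y\le-\phi_k(\xi)$ in $Y=\mathbb R$ is finitely solvable. We denote the resulting function by $g_\phi$. Its zero set is $\{(\xi,y):y\ge\phi(\xi)\}$.

**Theorem 2.1** *Fix $m$, $l$ and the weights, with $m+l\ge2$, and let $\mu$ be as in Lemma 2.2.*

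(a) *If $H$ is separable, then $\{F(T_r)\}_{r>0}$ is admissible for every choice of the m-accretive mappings.*

(b) *Let $Y\ne\{0\}$ be a separable real Hilbert space and $\Lambda\subset(0,\infty)$ a compact interval. For a family $\{G_r\}_{r\in\Lambda}$ of subsets of $Y$, the following are equivalent.*

1. *The family is admissible.*
2. *There are m-accretive mappings in $\mathbb R\times Y$ and numbers $c(r)$ such that $F(T_r)=\{c(r)\}\times G_r$ for all $r\in\Lambda$.*
3. *Statement 2 holds with $c(r)=(1+\mu r)/(2+r)$ and with smooth gradients, each of which has a zero.*

*The implication $1\Rightarrow3$ also holds for $\Lambda=(0,\infty)$ if each $b_k$ in (1.4) is bounded above.*

*Proof* The implication $3\Rightarrow2$ is trivial. The rest takes three steps.

*Step 1. Proof of (a).*

Consider all inequalities $\langle\nu,x\rangle\le b(r)+1/j$, where $(\nu,b)$ is given by (2.2) and $j\ge1$. By Lemma 2.1(a), they define $F(T_r)$. By Lemma 2.1(b), for fixed $r$, any finitely many of them hold at $x_\varepsilon$ when $\varepsilon$ is small.

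Each inequality fails on an open subset of the separable metric space $(0,\infty)\times H$. By the Lindelöf property, countably many of the inequalities define $F(T_r)$ for all $r$ simultaneously.

*Step 2. Statement 2 implies statement 1.*

If all $G_r$ are empty, use the inequalities $\langle\nu,y\rangle\le-k$ with a fixed $\nu\ne0$.

Otherwise, use (a) to describe $F(T_r)$ by a finitely solvable system

$$\lambda_k\xi+\langle\nu_k,y\rangle\le b_k(r),$$

scaled so that $\lambda_k\in\{-1,0,1\}$. Some $F(T_r)$ is nonempty and has constant first coordinate, so both signs occur. For given $y$, a suitable $\xi$ therefore exists exactly when

$$\langle\nu_k,y\rangle\le b_k(r)\quad(\lambda_k=0),\qquad\langle\nu_j+\nu_k,y\rangle\le b_j(r)+b_k(r)\quad(\lambda_j=-1,\ \lambda_k=1).$$

This countable system defines $G_r$ and inherits finite solvability.

*Step 3. Statement 1 implies statement 3.*

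If $\Lambda$ is compact, extend each $b_k$ to $(0,\infty)$ by its endpoint values. In either case we then have a system on $(0,\infty)$, finitely solvable for every $r$, and constants $\beta_k^*\ge0$ with $b_k\le\beta_k^*$. Define

$$\tilde b_k(\xi)=\begin{cases}b_k(1/\xi-2),&0<\xi<1/2,\\ \beta_k^*,&\text{otherwise}.\end{cases}$$

The function $\beta_k^*-\tilde b_k$ is nonnegative and lower semicontinuous. By Lemma 1.1, $\tilde b_k=\inf_j\tau_{kj}$, where each $\tau_{kj}$ is smooth and constant outside a compact set.

The system $\langle\nu_k,y\rangle\le\tau_{kj}(\xi)$ is finitely solvable for $\xi\in(0,1/2)$, and $y=0$ solves it for all other $\xi$. Let $g$ be given by Lemma 2.3, and put

$$P=\nabla\Big(\frac12\xi^2+g(\xi,y)\Big),\qquad Q=\nabla\Big(\frac12(\xi-1)^2\Big).$$

These are smooth gradients, and $P(0,0)=Q(1,0)=0$.

For $p=(\xi,y)$ and $q=(\eta,y')$, the equations in (2.5) read

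$$y'=y,\qquad\nabla_yg(p)=0,\qquad\eta-\xi=r\big(\xi+\partial_\xi g(p)\big)=r(1-\eta).$$

By (2.7), they are equivalent to

$$y'=y,\qquad g(p)=0,\qquad\xi=\frac1{2+r},\qquad\eta=\frac{1+r}{2+r}.$$

For this $\xi$ we have $\tilde b_k(\xi)=b_k(r)$, so $g(p)=0$ means $y\in G_r$. Lemma 2.2 now gives statement 3. □

**Remark 2.1** By Lemma 2.1(a), one part of (1.2) survives: all nonempty sets $F(T_r)$ have the same recession cone, namely the polar cone of $\mathcal R$. Their position can vary very irregularly. For example, $G_r=\{\gamma(r)\}$ is admissible for every weakly continuous curve $\gamma$ in a separable space, including a space-filling curve. To see this, take as normals the vectors of an orthonormal basis and their negatives.

The additional coordinate cannot always be omitted, by Theorem 2.2(d) below. On the whole half-line some growth restriction is needed, since the functions in (2.2) are $O(r+1/r)$. We do not determine the exact restriction.

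The following lemma identifies what must happen in finite dimension when fixed points exist for some step sizes but not for all.

**Lemma 2.4** *Let $\dim H<\infty$, let $(u,v)\in\Gamma$ satisfy $\sigma(v)=0$, and suppose that $\Sigma\ne(0,\infty)$. Then there is a unit vector $d\in\operatorname{span}\mathcal R$ such that*

$$v_i\in A_i(u_i+td)\quad\text{for all }t\ge0\text{ and }i=1,\dots,N.\tag{2.8}$$

*Proof* Take $r\notin\Sigma$, and let $x_\varepsilon$ be as in Lemma 2.1(b). A cluster point of $x_\varepsilon$ as $\varepsilon\to0$ would be fixed by $T_r$. Hence $\|x_\varepsilon\|\to\infty$. Let $d$ be a cluster point of $x_\varepsilon/\|x_\varepsilon\|$. Lemma 2.1(b) shows that $d\in\operatorname{span}\mathcal R$ and that $\langle\nu,d\rangle\le0$ for all $\nu\in\mathcal R$.

If $v'\in A_iu'$, then $\omega_i(v'-v_i)\in\mathcal R$, because $\sigma(v)=0$. Therefore

$$\langle u'-u_i-td,v'-v_i\rangle\ge0\qquad(t\ge0).$$

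Maximality of $A_i$ gives (2.8). □

**Theorem 2.2** *Fix $m$, $l$ and the weights, with $m+l\ge2$.*

(a) *For all m-accretive mappings in $H$, the set $\Sigma$ is an $F_\sigma$ set.*

(b) *If $\dim H\ge2$, every $F_\sigma$ set $E\subset(0,\infty)$ equals $\Sigma$ for suitable smooth gradients, each having a zero. More precisely, if $H=\mathbb R^2$ and $\phi:(0,\infty)\to[0,\infty]$ is lower semicontinuous, they can be chosen so that*

$$F(T_r)=\Big\{\Big(\frac{1+\mu r}{2+r},\,y\Big):y\ge\phi(r)\Big\}\quad\text{for all }r>0.\tag{2.9}$$

(c) *If $\dim H=\infty$, every $F_\sigma$ set $E\subset(0,\infty)$ equals $\Sigma$ for suitable mappings $A_ix=K_i(x-z_i)$, $i=1,\dots,N$, with $K_i$ compact, self-adjoint and positive semidefinite.*

(d) *Let $\dim H<\infty$. Suppose that $\dim H=1$, or that all the mappings are single-valued and real-analytic on $H$, or that one of them is strictly accretive. Then $\Sigma=(0,\infty)$ if $0\in\mathcal R$, and $\Sigma=\emptyset$ otherwise.*

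*Proof* We treat the four assertions in turn.

*Step 1. Proof of (a).*

Suppose that $r_n\to r>0$ and that $x_n\in F(T_{r_n})$ satisfy $\|x_n\|\le k$. A weak cluster point of $\{x_n\}$ satisfies all the inequalities of Lemma 2.1(a) at $r$. Thus the set of $r$ for which $T_r$ has a fixed point of norm at most $k$ is closed in $(0,\infty)$. The union of these sets over $k\in\mathbb N$ is $\Sigma$.

*Step 2. Proof of (b).*

Extend $\phi$ by zero to $\mathbb R$, and write $\phi=\sup_k\phi_k$ as in Lemma 1.1. The system $-y\le-\phi_k(r)$ is finitely solvable, and its right-hand sides are bounded above. Theorem 2.1 gives (2.9). Choosing $\phi$ finite exactly on $E$, we get $\Sigma=E$. If $\dim H>2$, carry out the construction in a plane and let the mappings act as zero on its orthogonal complement.

*Step 3. Proof of (c).*

Take $\phi$ and $\phi_k$ as in Step 2. Replacing $\phi_k$ by $\max_{j\le k}\phi_j$, we obtain a nondecreasing sequence of continuous functions with compact support. Put $\phi_0=0$ and $\psi_k=(\phi_k^2-\phi_{k-1}^2)^{1/2}$. Then, for $r>0$,

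$$r\in E\iff\sum_k\psi_k(r)^2<\infty.\tag{2.10}$$

Fix $k$. The closed linear span in $C_0[0,\infty)$ of the functions $r\mapsto1/(2\lambda+r)$, $\lambda\ge2k$, is an algebra. Indeed, it contains products of distinct generators by partial fractions, and their squares by a limit. By the Stone–Weierstrass theorem it is all of $C_0[0,\infty)$. Hence there is a function

$$\rho_k(r)=\sum_{i=1}^{n}\frac{w_i\zeta_i}{2\lambda_i+r},\qquad\lambda_i\ge2k,\qquad\sup_{r\ge0}|\rho_k(r)-\psi_k(r)|\le2^{-k}.\tag{2.11}$$

Here $n$, $w$, $\zeta$ and the $\lambda_i$ depend on $k$. Rescaling $w$ and $\zeta$, we may assume that $\|\zeta\|\le2^{-k}$.

Let $\Delta=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. On $H_k=\mathbb R^n\times\mathbb R$, define

$$M_k^\pm=\begin{pmatrix}\Delta&\pm w\\ \pm w^{\mathsf T}&k+\|w\|^2/k\end{pmatrix},\qquad s_k=(\zeta,0).$$

The quadratic form of $M_k^\pm-kI$ at $(x,t)$ is at least $(\sqrt k\,\|x\|-|t|\|w\|/\sqrt k)^2$. Hence $M_k^\pm\ge kI$, and the operators $K^\pm=\bigoplus_k(M_k^\pm)^{-1}$ on $\bigoplus_kH_k$ are compact, self-adjoint and positive. With $s=(s_k)$, put

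$$Px=K^+x,\qquad Qx=K^-(x-s).$$

Writing $v=Pp$, the equations in (2.5) become, in the $k$th block,

$$p_k=M_k^+v_k,\qquad q_k=p_k+rv_k,\qquad(M_k^++M_k^-+rI)v_k=s_k.$$

The off-diagonal entries cancel in the last equation. Thus the unique solution in this block has

$$v_k=\big((2\Delta+rI)^{-1}\zeta,\ 0\big),\qquad p_k=\big(\Delta(2\Delta+rI)^{-1}\zeta,\ \rho_k(r)\big).$$

Both $rv_k$ and the first component of $p_k$ have norm at most $2^{-k}$. The sequences $(p_k)$ and $(q_k)$ therefore belong to $\bigoplus_kH_k$ exactly when $\sum_k\rho_k(r)^2<\infty$. By (2.10) and (2.11), this means $r\in E$.

Identify $\bigoplus_kH_k$ with a closed subspace of $H$, extend $K^\pm$ by zero, and apply Lemma 2.2.

*Step 4. Proof of (d).*

If $0\notin\mathcal R$, then $\Sigma=\emptyset$ by (2.1). Otherwise, take $(u,v)\in\Gamma$ with $\sigma(v)=0$. Suppose that $\Sigma\ne(0,\infty)$, and let $d$ be given by Lemma 2.4.

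If some $A_i$ is strictly accretive, (2.8) is already a contradiction.

If all $A_i$ are real-analytic, then (2.8) extends to every $t\in\mathbb R$. Thus $\langle x-u_i-td,A_ix-v_i\rangle\ge0$ for all $x$ and all real $t$, which forces $\langle d,A_ix-v_i\rangle=0$. It follows that $d\perp\mathcal R$. This is impossible for a unit vector in $\operatorname{span}\mathcal R$.

If $\dim H=1$, fix any $r>0$ and take $x=td$ with $t$ large. Each point $x-r(Lv)_i$ then lies on the ray $u_i+[0,\infty)d$. By (2.8), we have $U=v$ in (2.1), so $T_rx=x$. This contradicts $\Sigma\ne(0,\infty)$. □

We now return to scheme (A). The next proof uses Edelstein's asymptotic center argument [12].

**Theorem 2.3** *Let $\{x_n\}$ be generated by (A) with $r_n\equiv r$ and with $\alpha_n,\beta_n,\vartheta_n\in[0,1]$ tending to zero. Then $\{x_n\}$ is bounded if and only if $r\in\Sigma$, and in that case*

$$\limsup_{n\to\infty}\|x_n\|\ge\operatorname{dist}(0,F(T_r)).\tag{2.12}$$

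*If $r\in\Sigma$ and the three coefficient sequences are summable, then $\{x_n\}$ converges weakly to a point of $F(T_r)$.*

*Proof* Let $p\in F(T_r)$ and $p'=S_rp$, and let $\kappa<1$ be the contraction constant of $f$. Choose $M\ge\|x_1-p\|$ such that

$$\max\{\|f(p)-p'\|,\ \|f(p')-p\|,\ \|f(p)-p\|\}\le(1-\kappa)M.$$

If $\|x_n-p\|\le M$, the three lines of (A) give in turn $\|y_n-p'\|\le M$, $\|u_n-p\|\le M$ and $\|x_{n+1}-p\|\le M$. Hence $\{x_n\}$ is bounded.

Conversely, let $\{x_n\}$ be bounded. Then all the vectors in (A) are bounded, so

$$\|x_{n+1}-T_rx_n\|=O(\alpha_n+\beta_n+\vartheta_n).\tag{2.13}$$

The continuous, strongly convex function $\chi(z)=\limsup_n\|x_n-z\|^2$ has a unique minimizer $z$. By (2.13), $\chi(T_rz)\le\chi(z)$, so $T_rz=z$. Projection onto a closed ball containing a tail of $\{x_n\}$ does not increase $\chi$. Hence $z$ lies in every such ball, which proves (2.12).

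The last assertion follows from (2.13) and Lemma 1.2. □

**Remark 2.2** Take $m=2$, $l=0$ and $E=\mathbb Q\cap(0,\infty)$. Theorems 2.2 and 2.3 give two convex $C^\infty$ functions on $\mathbb R^2$, each with a minimizer and a Lipschitz gradient. From any starting point, their alternating proximal iterates converge if $r$ is rational and are unbounded if $r$ is irrational. The opposite behavior is impossible, since the positive irrationals do not form an $F_\sigma$ set.

Also, the assumption $D\ne\emptyset$ in [1, Theorem 2.2] cannot be replaced by $\Sigma=(0,\infty)$, even to obtain boundedness. In (2.9), take $\phi(r)=1/(r-1)$ for $r>1$ and $\phi(r)=0$ otherwise. For $j=1,2,\dots$, hold the step size at $1+1/j$ for at least one step and until $\|x_n\|\ge j-1$. Each stage ends, by (2.12). Then $r_n\to1$ and $\sum_n|r_{n+1}-r_n|<\infty$, but $\{x_n\}$ is unbounded.

The next theorem concerns the setting of [7–9]. For $A=I-P_C$,

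$$J_r^A=tI+(1-t)P_C,\qquad t=\frac1{1+r}.$$

**Theorem 2.4** *Let $l=0$ and $A_i=I-P_{C_i}$, where $C_1,\dots,C_m$ are nonempty closed convex sets. Every $F_\sigma$ set $E\subset(0,\infty)$ equals $\Sigma$ for three suitable sets in $\mathbb R^3$, two of which are parallel lines. In contrast, $\Sigma$ is empty or $(0,\infty)$ if $m=2$, and it is a finite union of points and intervals if $H=\mathbb R^2$.*

*Proof* *Step 1. Three sets in $\mathbb R^3$.*

The map $\gamma(r)=(1,t)/\sqrt{1+t^2}$ is continuous and injective. Since $E$ is $\sigma$-compact, so is $\gamma(E)$. Choose a lower semicontinuous $\phi:\mathbb R^2\to[0,\infty]$ that is finite exactly on $\gamma(E)$. Put $\Phi(\xi,y)=\frac12\|\xi\|^2+g_\phi(\xi,y)$ and

$$C_1=\{\Phi\le1/2\},\qquad C_2=\{(0,2)\}\times\mathbb R,\qquad C_3=\{(2,0)\}\times\mathbb R.$$

Let $x=(\eta,y)$ and $P_{C_1}x=(\xi,y')$. Composing the three resolvents shows that $S_rx=x$ exactly when

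$$y'=y,\qquad(1+t+t^2)\eta=t^2\xi+2(1,t).\tag{2.14}$$

Suppose that (2.14) holds. Since $\|\xi\|\le1$ and $1+t<2$, we have $\eta\ne\xi$, so $x\notin C_1$. As $\inf\Phi=0$, the optimality condition for the projection gives $\Phi(\xi,y)=1/2$ and $(\eta-\xi,0)=s\nabla\Phi(\xi,y)$ for some $s>0$.

By (2.7), it follows that $y\ge\phi(\xi)$, $\|\xi\|=1$ and $\eta=(1+s)\xi$. Now (2.14) gives $\xi=\gamma(r)$, so $r\in E$.

Conversely, let $r\in E$. Take $\xi=\gamma(r)$ and $y\ge\phi(\xi)$, and define $s>0$ by

$$1+t+(1+t+t^2)s=2\sqrt{1+t^2}.$$

The point $x=((1+s)\xi,y)$ projects to $(\xi,y)$ and satisfies (2.14).

*Step 2. Two sets.*

In (2.5), put $v=(q-p)/r$, $p'=p-v$ and $q'=q+v$. The equations say that $q'-p'=(2+r)v$, that $v$ is normal to $C_1$ at $p'\in C_1$, and that $-v$ is normal to $C_2$ at $q'\in C_2$. They are solvable exactly when there are $p',q'$ with $P_{C_1}q'=p'$ and $P_{C_2}p'=q'$. This is the classical condition of Cheney and Goldstein [13], and it does not involve $r$.

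*Step 3. Sets in the plane.*

Suppose that $\Sigma\ne(0,\infty)$. Lemma 2.4, with $u_i\in C_i$ and $v_i=0$, gives a common recession direction of the sets. We may take it to be $(0,1)$. No projection then decreases the second coordinate, so along a cycle every displacement is horizontal.

Let $I_i$ be the interval of first coordinates of $C_i$. We have $P_{C_i}(\xi,y)=(\eta,y)$ exactly when $(\eta,y)\in C_i$ and $\eta$ is the point of $I_i$ nearest to $\xi$. For $\eta\in I_i$, the first condition holds for all large $y$.

Thus $r\in\Sigma$ exactly when there are real numbers $\xi_0,\dots,\xi_m=\xi_0$ and $\eta_1,\dots,\eta_m$ such that $\eta_i$ is the point of $I_i$ nearest to $\xi_{i-1}$ and $(1+r)\xi_i=\xi_{i-1}+r\eta_i$. By the Tarski–Seidenberg theorem, $\Sigma$ is semialgebraic. Hence it is a finite union of points and intervals. □

Finally, we vary the order of the factors. A cyclic shift does not affect the existence of a fixed point, so we may assume that $J_r^{A_1}$ is applied last. There is no other general relation between different orders.

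**Theorem 2.5** *Let $m\ge3$. For each permutation $\pi$ of $\{1,\dots,m\}$ with $\pi(1)=1$, let $E_\pi\subset(0,\infty)$ be an $F_\sigma$ set. Then there are smooth gradients $A_1,\dots,A_m$ on $\mathbb R^{m+1}$ such that, for all these $\pi$ and all $r>0$,*

$$F\big(J_r^{A_{\pi(1)}}J_r^{A_{\pi(2)}}\cdots J_r^{A_{\pi(m)}}\big)\ne\emptyset\iff r\in E_\pi.$$

*Proof* Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$, and let $t=1/(1+r)$. For the mappings $\xi\mapsto\xi-e_i$, the product in the statement has the unique fixed point

$$\gamma_\pi(r)=\frac{\sum_{i=1}^mt^{i-1}e_{\pi(i)}}{\sum_{i=1}^mt^{i-1}}.$$

The order of its coordinates determines $\pi$, and their ratios determine $r$.

Choose a lower semicontinuous $\phi:\mathbb R^m\to[0,\infty]$ that is finite exactly on the $\sigma$-compact set $\bigcup_\pi\gamma_\pi(E_\pi)$. Put

$$A_1(\xi,y)=(\xi-e_1,0)+\nabla g_\phi(\xi,y),\qquad A_i(\xi,y)=(\xi-e_i,0)\quad(i\ge2).$$

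Only $J_r^{A_1}$ can change $y$. Hence a fixed point satisfies $\nabla_yg_\phi=0$, and so $\nabla g_\phi=0$ by (2.7). The fixed points are therefore exactly the pairs $(\gamma_\pi(r),y)$ with $y\ge\phi(\gamma_\pi(r))$. Such a pair exists if and only if $r\in E_\pi$. □

**Remark 2.3** Theorems 2.1 and 2.2 describe what replaces [1, Lemmas 2.2 and 2.3] when no common zero is assumed. Theorem 2.4 extends the threshold examples of [8] to every set of parameters allowed by Theorem 2.2(a), with the least possible number of sets and the least possible dimension.
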